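# Block Thresholding of Sorted Random Samples in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic function on $[0,1]^d$, lying in a Besov ball $B^\alpha_{p,q}(M)$, is observed with Gaussian noise of known variance at uniform or Poisson design points. The responses are sorted onto a grid by repeated median splits, and the equispaced algorithm is run on them with a sufficiently regular wavelet. For $p\ge2$, James–Stein block thresholding then attains the minimax rate for every $\alpha>0$ when $d=2,3,4$. It also does so when $d=1$ and $\alpha\ge1/2$, with no Hölder assumption, and when $d\ge5$ and $d/p\le\alpha\le 2d/(d-4)$. For uniform designs of dyadic size, the exponent of the risk is found for all $p\ge1$ and $\alpha>d(1/p-1/2)_+$. When $d\ge2$, no other design-based way of filling the grid with observed responses, followed by thresholding, improves this exponent.

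*Key words and phrases.* Wavelets, block thresholding, random design, Poisson process, Besov class, matching.

## 1. Introduction

Wavelet thresholding is fast and adaptive when the data lie on a grid. The term-by-term rule of Donoho and Johnstone (1994) comes within a logarithmic factor of the minimax rate. The block rules of Hall et al. (1999) and Cai (1999) remove that factor on many classes.

Cai and Brown (1999) found that a uniform sample on $[0,1]$ may simply be put in order and treated as equispaced. Their rate on Hölder classes carries the usual logarithm. Chicken (2001, 2003) removed it by block thresholding and included Poisson designs; see also Chicken (2007). His theorem gives the rate $n^{-2\alpha/(2\alpha+1)}$ for $\alpha\ge1/2$ and $p\ge2$, on the intersection of $B^\alpha_{p,q}(M)$ with a Hölder ball of exponent $2\alpha/(2\alpha+1)$.

Most other work on random designs makes use of the locations. It includes binning (Antoniadis and Pham (1998)), model selection (Baraud (2002), Birgé (2004)), warped or reweighted coefficients (Kerkyacharian and Picard (2004), Chesneau (2007)) and design-adapted Haar systems (Zhang (2005)). Reiß (2008) proved equivalence with white noise for Sobolev smoothness above $d/2$, through a design-dependent transformation. These results leave open how far the unmodified algorithm can be trusted. We know of no analysis of it for unbinned random samples with $d>1$, and of no lower bound locating its limits under these designs.

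The one-dimensional proof bounds the total energy of the error made by moving the points to the grid. This argument cannot cover all smoothness in higher dimensions. Points must move by order $n^{-1/d}$, and $n^{-2/d}$ exceeds the minimax rate when $d\ge3$ and $\alpha>d/(d-2)$. We show that, after sorting by medians, the first-order error behaves like a very weak noise, which the threshold removes. The second-order error persists and contributes $n^{-4/d}$. Four is therefore the critical dimension.

For periodic Besov classes, Theorem 1 bounds the risk in every dimension. For $d=1$ it removes Chicken's Hölder assumption and allows $p<2$. Theorem 2 gives conditions under which a uniform design of dyadic size costs nothing even in the leading constant. Theorem 3 shows, for such designs, that the exponents in Theorem 1 are exact.

Several ingredients are borrowed. The sorting is the $k$-d tree of Bentley (1975), which was used as a transport map by Nurbekyan et al. (2020) and Zhang et al. (2026). The size of the displacements, and the idea of summing them over scales, go back to Ajtai et al. (1984). A second-order bias of size $n^{-2/d}$ is familiar from nearest neighbour matching (Abadie and Imbens (2006), Viel et al. (2025)). The threshold rules and their Gaussian risk analysis are due to Cai (1999) and Birgé and Massart (2001).

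Section 2 describes the estimators and states the upper bounds. Section 3 gives the lower bounds, and the proofs are in Section 4.

## 2. Methodology

### 2.1 Wavelets

All functions have period one in each of $d$ variables. The father and mother wavelets $\phi,\psi$ are compactly supported and orthonormal, with $\int\phi=1$. They are of class $C^r$ for an integer $r>\max(\alpha,d)$, where $\alpha$ is the smoothness of the target. When $d\le2$, Theorems 1 and 2 need only that they are bounded and that $\psi$ has more than $\alpha$ vanishing moments.

Fix $j_0\ge1$, and let $\{\psi_I\}$ be the periodized tensor product basis. It consists of $2^{j_0d}$ coarse scaling functions and, at each level $j\ge j_0$, of $n_j=(2^d-1)2^{jd}$ wavelets indexed by a set $\mathcal I_j$. Write $\theta_I=\langle f,\psi_I\rangle$.

For $J>j_0$, put $N=2^J$, $n=N^d$ and
$$G=\left\{\tfrac1{2N},\tfrac3{2N},\dots,1-\tfrac1{2N}\right\}^d .$$
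Let $c_\phi=\int u\phi(u)\,du$ and $\Phi(y)=\prod_a\phi(y_a+c_\phi)$, so that $\int\Phi=1$ and $\int y\Phi(y)\,dy=0$. We translate the basis by $(1/2-c_\phi)/N$ in each coordinate, a convention that can be dropped when $d\le2$. The scaling functions of level $J$ are then the periodizations $\phi_{Jx}$ of $\sqrt n\,\Phi(N(\cdot-x))$, $x\in G$. Define
$$\bar f(x)=\int f(x+y/N)\Phi(y)\,dy ,$$
which equals $\sqrt n\langle f,\phi_{Jx}\rangle$ on $G$. The discrete wavelet transform is the orthogonal matrix $W_{Ix}=n^{-1/2}\bar\psi_I(x)$, where $I$ runs over the indices below level $J$.

### 2.2 The Estimator

The observations are
$$Y_i=f(X_i)+\sigma\varepsilon_i ,$$
where $\sigma>0$ is known and the $\varepsilon_i$ are independent standard normal variables, independent of the design. The $X_i$ are either $\mu$ independent uniform points of $[0,1)^d$ or the points of a Poisson process of rate $\mu$ on that cube. Let $n=2^{Jd}$ be the largest power of $2^d$ not exceeding the number of points, and retain $n$ points chosen at random. If there are fewer than $2^{(j_0+1)d}$ points, the estimate is zero.

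The sample is sorted as follows. Initially the single cell $G$ holds all $n$ points. At step $t=1,\dots,Jd$, take the coordinate $a(t)\in\{1,\dots,d\}$ congruent to $t$ modulo $d$, and halve every cell in that coordinate. The half of a cell's points with the smaller $a(t)$th coordinates goes to its lower part, and the rest go to its upper part. The resulting cells are said to have generation $t$.

At the end, each $x\in G$ holds one observation $(X(x),Y(x))$, with error $\varepsilon(x)$. The procedure uses only the ranks of the coordinates and takes $O(n\log n)$ operations. For $d=1$ it is ordinary sorting.

Now compute $\tilde\theta=n^{-1/2}WY$, leave the coarse coefficients unchanged, and apply one of two equispaced rules at the levels $j_0\le j<J$.

*Block rule.* Divide each level into blocks $B$ of length $L=\lceil\log n\rceil$, allowing one shorter block. With $\lambda=4.50524\ldots$ the root of $\lambda-\log\lambda=3$ above one, set
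$$\hat\theta_B=\Big(1-\frac{\lambda L\sigma^2}{n\|\tilde\theta_B\|_2^2}\Big)_+\tilde\theta_B .$$

*Penalized rule.* Keep the coefficients in a set $S\subset\mathcal I_j$ that maximizes $\|\tilde\theta_S\|_2^2-\pi_j(|S|)$, and set the others to zero. Here $\pi_j(0)=0$ and $\pi_j(k)=40\sigma^2n^{-1}k\log(en_j/k)$. This is hard thresholding at a data-driven level. The constant 40 has not been optimized.

The resulting functions $\sum\hat\theta_I\psi_I$ are denoted by $\hat f_{\rm B}$ and $\hat f_{\rm P}$. Neither depends on the smoothness of $f$. For the Besov balls of Section 2.3, let
$$\mathcal R(\hat f)=\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2 .$$
Throughout, $1\le p,q\le\infty$, $0<M<\infty$ and
$$s=\alpha-d(1/p-1/2)_+>0 .$$
The minimax rate in white noise, and a logarithmic factor that equals one for $p\ge2$, are
$$\rho_n=n^{-2\alpha/(2\alpha+d)},\qquad \ell_n=(\log n)^{d(2/p-1)_+/(2\alpha+d)} .$$
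Let $\delta_n$ be $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-1/d}$ according as $d=1$, $d=2$ or $d\ge3$. The cost of the design is measured by
$$\Delta_n=\begin{cases}\delta_n^{2s},&s<1,\\ n^{-4/d}+n^{-\beta}(\log n)^{2d},&s\ge1,\end{cases}\qquad \beta=\min\Big\{\frac{2s}d,\ \frac1{1+(d/p-\alpha)_+}\Big\}.$$
Constants $c,C>0$ may depend on $d,\alpha,p,q,M,\sigma,j_0$ and the wavelet, but not on the sample size or on $f$.

**Theorem 1** *For both the uniform and the Poisson design, and all $\mu\ge3$,*
$$\mathcal R(\hat f_{\rm B})\le C(\rho_\mu\ell_\mu+\Delta_\mu),\qquad \mathcal R(\hat f_{\rm P})\le C(\rho_\mu+\Delta_\mu).$$

**Corollary 1** *The risk of $\hat f_{\rm P}$, and for $p\ge2$ that of $\hat f_{\rm B}$, is $O(\rho_\mu)$ in each of these cases:*

1. *$d=1$ and $s\ge2\alpha/(2\alpha+1)$;*
2. *$d\in\{2,3,4\}$, and either $p\ge2$ or $\alpha\ge d/p$;*
3. *$d\ge5$ and $d/p\le\alpha\le2d/(d-4)$.*

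For $p\ge2$, case 1 is the condition $\alpha\ge1/2$. Chicken's rate thus holds on the whole Besov ball. For $p=1$, the condition is $\alpha\ge(1+\sqrt2)/2$.

More than the rate is preserved. Let $\hat f^\circ$ be the block estimator computed from the ideal equispaced data $\bar f(x)+\sigma\varepsilon(x)$, $x\in G$. The transform of these data is exactly the white noise model below level $J$.

**Theorem 2** *For a uniform design of $n=2^{Jd}$ points,*
$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f_{\rm B}-\hat f^\circ\|_2^2\le C\Big(\Delta_n+\frac{\rho_n}{\log n}\Big).$$
*If $\Delta_n=o(\rho_n)$, then $\mathcal R(\hat f_{\rm B})/\mathcal R(\hat f^\circ)\to1$. This applies in case 2 of Corollary 1, in case 1 when $s>2\alpha/(2\alpha+1)$, and in case 3 when $\alpha<2d/(d-4)$.*

### 2.3 Function Spaces

Let $f=\sum_{i\ge0}f_i$ be a smooth Littlewood–Paley decomposition, where $f_i$ is a trigonometric polynomial of degree at most $2^{i+1}$ in each variable. The Besov norm of $f$ is the $\ell^q$ norm of $(2^{i\alpha}\|f_i\|_p)_i$, and $B^\alpha_{p,q}(M)$ is the ball of radius $M$. The norm is translation invariant and equivalent to the one defined by differences.

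We use three standard facts; see Schmeisser and Triebel (1987) and Meyer (1990). Put $\bar p=\min(p,2)$. For $f$ in the ball, the inequalities of Bernstein and Nikolskii give
$$\|\nabla^kf_i\|_P\le C2^{i(k-\alpha+d(1/p-1/P)_+)},\qquad 1\le P\le\infty, \tag{1}$$
for each fixed $k\ge0$. The wavelet coefficients satisfy
$$\|(\theta_I)_{I\in\mathcal I_j}\|_{\bar p}\le C2^{-js}. \tag{2}$$
Finally, for an integer $k>\alpha$,
$$\|g\|_{B^\alpha_{p,q}}\le C\|g\|_p^{1-\alpha/k}\|g\|_{W^{k,p}}^{\alpha/k}. \tag{3}$$
In particular, a fixed smooth bump rescaled to width $b$ and height $c_0b^{\alpha-d/p}$ lies in the ball when $c_0$ is small.

## 3. Limits of the Method

In this section the design consists of $n=2^{Jd}$ uniform points. Call an estimator *gridded* if it is built as follows.

- A map $\iota:G\to\{1,\dots,n\}$ is chosen from the design alone. It need not be one-to-one.
- The array $n^{-1/2}Y_{\iota(x)}$ is transformed by $W$.
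- The coarse coefficients are kept. Every other coefficient is changed, in any manner, by at most $K_0\sqrt{\log n/n}$, where $K_0$ is fixed.

This allows optimal matching or nearest neighbour interpolation, followed by hard, soft or block thresholding. Both of our estimators are gridded. The block rule moves a block by at most $\sigma\sqrt{\lambda L/n}$. By concavity of $\pi_j$, the penalized rule discards only coefficients with $\tilde\theta_I^2\le\pi_j(1)$.

**Theorem 3** *The following hold for large $n$.*

*(a) Every estimator has $\mathcal R\ge c(\rho_n+n^{-2s/d})$.*

*(b) If $d=1$, every estimator that uses only the responses, listed in the order of the design points, has $\mathcal R\ge cn^{-s}$.*

*(c) Every gridded estimator has $\mathcal R\ge cn^{-4/d}$. If $\alpha<d/p$, it also has $\mathcal R\ge cn^{-1/(1+d/p-\alpha)}(\log n)^{-d/2}$, with $c$ depending on $K_0$.*

Part (a) is known (compare Stone (1982) and Birgé (2004)) and is included for reference. Theorems 1 and 3 together give the exact exponent.

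**Corollary 2** *Both $\hat f_{\rm B}$ and $\hat f_{\rm P}$ have maximal risk $n^{-\kappa+o(1)}$, where*
$$\kappa=\begin{cases}\min\Big\{\dfrac{2\alpha}{2\alpha+1},\,s\Big\},&d=1,\\[3mm] \min\Big\{\dfrac{2\alpha}{2\alpha+d},\,\dfrac{2s}d,\,\dfrac4d,\,\dfrac1{1+(d/p-\alpha)_+}\Big\},&d\ge2.\end{cases}$$
*For $d\ge2$ no gridded estimator has a larger exponent. For $d=1$ no estimator based on the ordered responses has one.*

Thus the condition in case 1 of Corollary 1 and the restriction $\alpha\le2d/(d-4)$ in case 3 are necessary. Parts (b) and (c) concern the stated families only, and estimators that make full use of the locations may do better. The powers of $\log n$ in $\Delta_n$ are not claimed to be sharp.

## 4. Proof

For a random variable $Z$, write $\|Z\|_{(k)}=(E|Z|^k)^{1/k}$. For an array $e$ on $G$, write $\|e\|_{n,P}^P=n^{-1}\sum_x|e(x)|^P$. Martingale differences $Z_i$ satisfy
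$$\Big\|\sum Z_i\Big\|_{(k)}^2\le C_k\sum\|Z_i\|_{(k)}^2,\qquad k\ge2, \tag{4}$$
by the square function inequality of Burkholder (1973) and Minkowski's inequality. Until the Poisson case is taken up, the design has $n=2^{Jd}$ uniform points.

The first lemma replaces the formulas for the mean and variance of order statistics. Put $D(x)=X(x)-x$ and $m_t=n2^{-t}$. Let $R_l(u)$ be $-1$ or $1$ according as the $l$th binary digit of $u$ is 0 or 1.

**Lemma 1** *Fix a coordinate $a$ and $k\ge2$. There are martingale differences $\xi_t(x)$, for a filtration $(\mathcal F_t)$ common to all $x$, such that $D_a(x)-ED_a(x)=\sum_{t=0}^{Jd}\xi_t(x)$ and:*

*(a) $\|\xi_t(x)\|_{(k)}\le C2^{-t/d}m_t^{-1/2}$;*

*(b) for $t\ge1$, given $\mathcal F_{t-1}$, the families $(\xi_t(x))_{x\in Q}$ for different cells $Q$ of generation $t-1$ are independent and centered;*

*(c) $ED_a(x)=\sum_{l=1}^J\gamma_lR_l(x_a)$, where the $\gamma_l$ do not depend on $x$ and $|\gamma_l|\le C2^{l(d-1)}/n$.*

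*Consequently $\|D(x)\|_{(k)}\le C\delta_n$, uniformly in $x$.*

Proof: For a cell $Q$, let $S_b(Q)$ be the set of $b$th coordinates of its sample points. Let $\mathcal F_t$ be generated by these sets, for all $b$ and all cells of generation at most $t$, and let $\mathcal F_{-1}$ be trivial. The *linking* of $Q$ is the collection of $d-1$ permutations that records which ranks in $S_1(Q),\dots,S_d(Q)$ belong to the same point.

Given $\mathcal F_t$, the linkings of the cells of generation $t$ are independent and uniform. For $t=0$ this follows from the independence of the coordinates. For the inductive step, describe the linking of a parent cell by independent uniform bijections from the ranks of the splitting coordinate to those of each other coordinate. The split reveals only the images of the lower half of the ranks. These images are uniformly random halves, and given them, the restrictions of the bijections to the two halves are independent and uniform.

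Let $Q_t$ be the cell of generation $t$ containing $x$. The rank of $X_a(x)$ in $S_a(Q_t)$ is a function of the linking of $Q_t$, so it is independent of $\mathcal F_t$. Hence
$$M_t:=E[X_a(x)\mid\mathcal F_t]=\sum_{i=1}^{m_t}c_{ti}\,S_a(Q_t)_{(i)}$$
for nonrandom probability weights $c_{ti}$. Put $\xi_t(x)=M_t-M_{t-1}$. Given $\mathcal F_{t-1}$, this depends only on the linking of $Q_{t-1}$, which proves (b).

Next define intervals $U_t$, starting from $U_0=(0,1)$. If $a(t)\ne a$, let $U_t=U_{t-1}$. If $a(t)=a$, let $U_{t-1}=(u,u')$ and let $z_1<\dots<z_{2m}$ be the elements of $S_a(Q_{t-1})$, with $m=m_t$. Take $U_t=(u,z_{m+1})$ if $Q_t$ is the lower child, and $U_t=(z_m,u')$ otherwise. In all cases $U_t$ is $\mathcal F_{t-1}$-measurable.

Given $U_0,\dots,U_t$, the set $S_a(Q_t)$ is a uniform sample of size $m_t$ from $U_t$. This follows by induction. When $a(t)\ne a$, the set is a random half of the preceding one. When $a(t)=a$, it is the usual conditional property of order statistics. In the latter case $|U_t|/|U_{t-1}|$ has the $\mathrm{Beta}(m_t+1,m_t)$ law, independently of $U_0,\dots,U_{t-1}$.

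We may take $k$ to be an integer. The $k$th moment of this Beta law is at most $2^{-k}(1+k/m_t)^k$, and $\sum_t1/m_t\le2$. So the length of $U_t$ has $k$th moment at most $C2^{-kt/d}$. The $i$th of $m$ uniform order statistics is within $Cm^{-1/2}$ of $i/(m+1)$ in $\|\cdot\|_{(k)}$. Therefore the $\mathcal F_{t-1}$-measurable variable
$$Z=\inf U_t+|U_t|\sum_ic_{ti}\frac i{m_t+1}$$
satisfies $\|M_t-Z\|_{(k)}\le C2^{-t/d}m_t^{-1/2}$. Since $\xi_t(x)=M_t-Z-E[M_t-Z\mid\mathcal F_{t-1}]$, part (a) follows.

Let $t_l=(l-1)d+a$. At step $t_l$, the midpoint of the interval moves by $R_l(x_a)$ times half the decrease in its length. Also
$$E|U_{t_l}|=\prod_{i\le l}\frac{m_{t_i}+1}{2m_{t_i}+1}=2^{-l}\big(1+O(1/m_{t_l})\big).$$
The expected move is thus $R_l(x_a)\{2^{-l-1}+O(2^{-l}/m_{t_l})\}$, and the factor in braces does not depend on $x$. Now $EX_a(x)$ is the expected midpoint of $U_{Jd}$, while $x_a=\frac12+\sum_{l\le J}2^{-l-1}R_l(x_a)$. As $m_{t_l}\ge n2^{-ld}$, this gives (c).

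Finally, by (4), the squared norm of the centered part is at most $Cn^{-1}\sum_t2^{t(1-2/d)}\le C\delta_n^2$. By (c), the mean is $O(\delta_n)$. ∎

Define $e[f](x)=f(X(x))-\bar f(x)$. Then
$$\tilde\theta=\theta+\tau z+\zeta,\qquad \tau=\sigma n^{-1/2},\qquad\zeta=n^{-1/2}We[f], \tag{5}$$
where $z$ is a standard normal vector independent of the design, and $\|\zeta\|_2=\|e[f]\|_{n,2}$. Sorting only rearranges the sample. Together with Bessel's inequality, this gives
$$E\|e[h]\|_{n,2}^2\le4\|h\|_2^2\qquad\text{for all }h\in L^2. \tag{6}$$

For a trigonometric polynomial $g$ of degree at most $K$, we use Peetre's maximal function
$$g^*(x)=\sup_{y\in\mathbb R^d}|g(x+y)|(1+K|y|)^{-d-1}.$$

**Lemma 2** *If $1\le K\le2N$ and $1\le P<\infty$, then $\|g^*\|_{n,P}\le C\|g\|_P$. If also $K\le2/\delta_n$, then*
$$E\|e[g]\|_{n,2}^2\le C\delta_n^2\|\nabla g\|_2^2,\qquad E\|e[g]-\nabla g\cdot D\|_{n,2}^2\le C\delta_n^4\|\nabla^2g\|_2^2 .$$

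Proof: The polynomial $g$ is reproduced by convolution with a Schwartz kernel of scale $1/K$. Since $1+K|u|\le(1+K|y|)(1+K|u-y|)$, Jensen's inequality gives
$$g^*(x)^P\le C\int_{\mathbb R^d}|g(u)|^PK^d(1+K|u-x|)^{-d-1}du .$$
Average over $x\in G$. Because $K\le2N$, the quantity $n^{-1}\sum_{x\in G+\mathbb Z^d}K^d(1+K|u-x|)^{-d-1}$ is bounded in $u$. This proves the first claim.

For $k=1,2$, the Taylor remainder of order $k$ for $g(x+D(x))$ is at most
$$C|D(x)|^k(1+K|D(x)|)^{d+1}(\nabla^kg)^*(x).$$
Likewise $|\bar g(x)-g(x)|\le CN^{-k}(\nabla^kg)^*(x)$, where $k=2$ uses $\int y\Phi=0$. Apply Lemma 1 and the first claim, noting that $N^{-1}\le\delta_n$. ∎

The next lemma is the main step. It splits $\zeta$ into a part with little energy and a part that lies uniformly below the noise level.

**Lemma 3** *For $f\in B^\alpha_{p,q}(M)$, one can write $\zeta=u+v$, where $u$ and $v$ depend only on $f$ and the design, and*
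$$E\|u\|_2^2\le C\Delta_n,\qquad\|v\|_\infty\le\frac1{\sqrt n\log n}.$$

Proof: Let $g=\sum_{2^i\le1/\delta_n}f_i$. By (1) and (6), $E\|e[f-g]\|_{n,2}^2\le C\delta_n^{2s}$. Also $\|\nabla g\|_2\le C\delta_n^{s-1}$ if $s<1$, and $\|\nabla g\|_2\le CJ$ if $s\ge1$. When $d\le2$ and $s\ge1$, we have $\beta=1$. So if $s<1$ or $d\le2$, Lemma 2 proves the result with $v=0$.

Assume from now on that $d\ge3$ and $s\ge1$, so that $g=\sum_{i\le J}f_i$. By (1) and Lemma 2,
$$E\|e[g]-\nabla g\cdot D\|_{n,2}^2\le C(N^{-4}+J^2N^{-2s})\le C\Delta_n .$$
This remainder and $e[f-g]$ are assigned to $u$. What is left is the sum of the arrays $wD_a$, where $w=\partial_af_i$, $0\le i\le J$ and $1\le a\le d$.

Put $P=d/(1+(d/p-\alpha)_+)$. Since $\alpha-d/p\ge s-d/2\ge1-d/2$, we have $2\le P\le d$. By (1), $\|w\|_P\le C$ and $\|w\|_2\le C2^{i(1-s)}$. Define
$$w^\#=\sum_{k=0}^d2^{-ik}(\partial_a^kw)^*,$$
with $K=2^{i+1}$. By Bernstein's inequality and Lemma 2,
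$$\|w^\#\|_{n,P}\le C,\qquad \|w^\#\|_{n,2}\le C2^{i(1-s)}.$$

In this proof, count the coarse indices as members of $\mathcal I_{j_0}$. For $I\in\mathcal I_j$, the function $\bar\psi_I$ is supported in a cube of side $C2^{-j}$, and $|\partial_a^k\bar\psi_I|\le C2^{j(d/2+k)}$ for $k\le d$. Let $G_I$ be the set of grid points within $d2^{-j}$ of that cube. Then $|G_I|\le Cn2^{-jd}$, and each grid point lies in boundedly many $G_I$ of a given level. Put
$$w_I^2=\frac{2^{jd}}n\sum_{x\in G_I}w^\#(x)^2 .$$
Hölder's inequality gives
$$\sum_{I\in\mathcal I_j}w_I^P\le C2^{jd},\qquad\sum_{I\in\mathcal I_j}w_I^2\le C2^{jd}2^{2i(1-s)}. \tag{7}$$
Write $\sum_xW_{Ix}w(x)D_a(x)=A_I+A_I'$, where $A'_I$ is the expectation.

*The centered part.* Fix $t$, and let $Q$ run over the cells of generation $t-1$, with $Q=G$ if $t=0$. By Lemma 1(a), (b), inequality (4) and Cauchy–Schwarz,
$$\begin{aligned}\Big\|\sum_xW_{Ix}w(x)\xi_t(x)\Big\|_{(P)}^2&\le C\frac{2^{-2t/d}}{m_t}\sum_Q\Big(\sum_{x\in Q}|W_{Ix}w(x)|\Big)^2\\&\le C\frac{2^{-2t/d}}{m_t}\min(m_t,n2^{-jd})\,w_I^2 .\end{aligned}$$
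Take square roots and sum over $t$. Since $1/d<1/2$,
$$\|A_I\|_{(P)}\le Cw_I\sum_t2^{-t/d}\min(1,2^{(t-jd)/2})\le C2^{-j}w_I. \tag{8}$$

*The mean.* Let $F=n^{-1/2}\bar\psi_Iw$ and $j'=\max(i,j)$. By Lemma 1(c),
$$A'_I=\sum_l\gamma_l\sum_xF(x)R_l(x_a).$$
Each inner sum is bounded by $\sum_x|F(x)|\le C(n2^{-jd})^{1/2}w_I$.

For $l\ge j'$ there is cancellation. A shift by $2^{-l}$ in coordinate $a$ preserves $G$ and reverses the sign of $R_l$. Up to a factor $(-2)^{-d}$, we may therefore replace $F$ by its $d$th difference with this step. That difference vanishes outside $G_I$. By Leibniz's rule and the definition of $w^\#$, it is at most
$$C2^{(j'-l)d}(2^{jd}/n)^{1/2}w^\#(x)$$
in absolute value. The bound on the inner sum thus gains the factor $2^{(j'-l)d}$, and
$$\begin{aligned}|A'_I|&\le C(n2^{-jd})^{1/2}w_I\sum_l\frac{2^{l(d-1)}}n\min(1,2^{(j'-l)d})\\&\le C\frac{2^{j'(d-1)}}n(n2^{-jd})^{1/2}w_I .\end{aligned}$$
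For $j\ge i$ this gives
$$|A'_I|\le C2^{-j}w_I. \tag{9}$$
For $j<i$, together with (7), it gives
$$n^{-1}\sum_{I\in\mathcal I_j}(A'_I)^2\le C\big(2^{i(d-s)}/n\big)^2\le C(N^{-2s}+n^{-2}).$$

Assign the terms $n^{-1/2}A'_I$ with $j<i$ to $u$. After summation over $j$, $i$ and $a$, their squared norm is at most $CJ^3(N^{-2s}+n^{-2})\le C\Delta_n$.

Let $V_I$ be the sum over $i$ and $a$ of all remaining terms $A_I$ and $A'_I$. By (7), (8), (9) and Minkowski's inequality,
$$E\|V\|_P^P\le CJ^P\sum_{j<J}2^{j(d-P)}\le CJ^{P+1}N^{d-P}.$$
Set $v_I=n^{-1/2}V_I\mathbf 1\{|V_I|\le1/\log n\}$, and assign the rest of $n^{-1/2}V$ to $u$. The expected squared norm of that rest is at most
$$n^{-1}(\log n)^{P-2}E\|V\|_P^P\le C(\log n)^{2d}n^{-P/d}\le C\Delta_n .\qquad∎$$

In the next two proofs $n$ may be assumed large. Indeed, both rules shrink, so all the risks involved are bounded by a constant.

**Proof of Theorem 2.** Let $y=\theta+\tau z$ be the coefficients from which $\hat f^\circ$ is computed, and put
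$$\Omega=\sum_B\min(\|\theta_B\|_2^2,L/n).$$
By (2) and $\|\theta_B\|_2\le\|\theta_B\|_{\bar p}$, level $j$ contributes at most
$$C\min\big\{(2^{jd}+L)/n,\ (L/n)^{1-\bar p/2}2^{-j\bar ps}\big\}.$$
Splitting the sum at $2^j=(nL^{2/\bar p-1})^{1/(2\alpha+d)}$ gives $\Omega\le C\rho_n\ell_n$.

For a small fixed $\eta>0$, call $B$ *small* if $\|\theta_B\|_2\le\eta\tau\sqrt L$. At most $Cn\Omega/L$ blocks are not small. Let
$$E_B=\{\|y_B\|_2>(\sqrt\lambda-\eta)\tau\sqrt L\},\qquad\lambda'=(\sqrt\lambda-2\eta)^2 .$$
For a small block, Chernoff's bound gives
$$P(E_B)\le P(\chi^2_L>\lambda'L)\le n^{-(\lambda'-1-\log\lambda')/2}.$$
The exponent tends to one as $\eta\to0$. So we can fix $\eta$ and $\omega>2\alpha/(2\alpha+d)$ such that, for small blocks,
$$P(E_B)\le n^{-\omega},\qquad E\|y_B\|_2^2\mathbf 1_{E_B}\le C(L/n)n^{-\omega},$$
the second bound following from Hölder's inequality. In particular,
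$$\frac Ln\sum_BP(E_B)\le C\rho_n\ell_n. \tag{10}$$

Let $\mathcal T$ be the James–Stein map on a block. Since $\|\mathcal Ty_B-y_B\|_2\le\tau\sqrt{\lambda L}$, every block has risk at most $CL/n$. On a small block the loss is at most $2\|\theta_B\|_2^2+2\|y_B\|_2^2\mathbf 1_{E_B}$. The coarse coefficients contribute $C/n$, and by (2) the levels $j\ge J$ contribute $CN^{-2s}\le C\Delta_n$. Thus
$$\mathcal R(\hat f^\circ)\le C(\rho_n\ell_n+\Delta_n). \tag{11}$$

The map $\mathcal T$ is 2-Lipschitz, because it is continuous and its Jacobian, off the threshold sphere, is symmetric with eigenvalues in $[0,2]$. Take $u,v$ from Lemma 3. Outside $E_B$, both $\mathcal Ty_B$ and $\mathcal T(y_B+v_B)$ vanish once $\log n\ge1/(\eta\sigma)$. Hence
$$\|\mathcal T\tilde\theta_B-\mathcal Ty_B\|_2\le2\|u_B\|_2+\frac2{\log n}\sqrt{L/n}\;\mathbf 1_{E_B}.$$
Square and sum, include the coarse coefficients, and use (10). The result is
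$$E\|\hat f_{\rm B}-\hat f^\circ\|_2^2\le C\big(\Delta_n+\rho_n\ell_n/\log^2n+1/n\big).$$
Since $s>0$ implies $\ell_n\le\log n$, this is the stated bound.

The classical white noise lower bound, recalled in the proof of Theorem 3(a), gives $\mathcal R(\hat f^\circ)\ge c\rho_n$. The claim about the ratio follows from the triangle inequality. The listed cases are checked in the proof of Corollary 1. ∎

**Proof of Theorem 1.** For $n$ uniform points, the bound for $\hat f_{\rm B}$ follows from (11) and Theorem 2.

For $\hat f_{\rm P}$, work within one level $j$. Write $\tilde\theta=\theta+\nu$ and $\pi(S)=\pi_j(|S|)$, and let $\hat S$ be the selected set. For any $S$, maximality gives
$$\|\tilde\theta_{S\setminus\hat S}\|_2^2+\pi(\hat S)\le\|\tilde\theta_{\hat S\setminus S}\|_2^2+\pi(S)\le2\|\theta_{S^c}\|_2^2+2\|\nu_{\hat S}\|_2^2+\pi(S).$$
The loss at this level is
$$\|\nu_{\hat S}\|_2^2+\|\theta_{\hat S^c}\|_2^2\le\|\nu_{\hat S}\|_2^2+\|\theta_{S^c}\|_2^2+2\|\tilde\theta_{S\setminus\hat S}\|_2^2+2\|\nu_S\|_2^2 .$$
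With $Z=\max_{S'}\{5\|\nu_{S'}\|_2^2-2\pi(S')\}$, the loss is therefore at most
$$5\|\theta_{S^c}\|_2^2+4\pi(S)+2Z. \tag{12}$$

By (5) and Lemma 3, $\nu=\tau z+u+v$ with $\|v\|_\infty\le\tau$. So $Z\le20\|u_{\mathcal I_j}\|_2^2+\tau^2Z'$, where
$$Z'=\max_{S'}\big\{10\|z_{S'}\|_2^2+20|S'|-80|S'|\log(en_j/|S'|)\big\}.$$
Using $Ee^{\|z_{S'}\|_2^2/4}=2^{|S'|/2}$ and $\binom{n_j}k\le(en_j/k)^k$, we get $Ee^{Z'/40}\le\sum_{k\ge0}(2/e)^{k/2}$. The terms $EZ$ thus sum over the levels to at most $C(\Delta_n+J/n)$.

Choose $j_*$ with $2^{j_*}\asymp n^{1/(2\alpha+d)}$. For $j\le j_*$ take $S=\mathcal I_j$, at a total cost $C\rho_n$. For $j=j_*+i$, let $S$ index the $k=\lfloor2^{j_*d-is}\rfloor$ largest $|\theta_I|$. Then $\pi(S)\le C\rho_n(1+i)2^{-is}$. By (2) and the identity $2s+d(2/\bar p-1)=2\alpha$,
$$\|\theta_{S^c}\|_2^2\le C(k+1)^{1-2/\bar p}2^{-2js}\le C\rho_n2^{-is}.$$
Sum (12) over the levels, and add the coarse coefficients and the levels $j\ge J$. This gives $\mathcal R(\hat f_{\rm P})\le C(\rho_n+\Delta_n)$.

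For a general sample size, the retained points are independent and uniform given their number. If there are at least $\mu/2$ points, then $n\ge\mu/2^{d+1}$, and the bounds at $n$ are at most a constant times those at $\mu$. A Poisson count falls below $\mu/2$ with probability at most $e^{-\mu/8}$, and the conditional risk is always bounded. ∎

**Proof of Corollary 1.** For $d=1$, $\Delta_n$ equals $n^{-s}$ if $s<1$ and is $O(n^{-1}\log^2n)$ otherwise. This settles case 1.

In cases 2 and 3, either $s=\alpha$ or $s\ge d/2$, so $2s/d>2\alpha/(2\alpha+d)$. The second entry in $\beta$ exceeds $2\alpha/(2\alpha+d)$ exactly when $2\alpha(d/p-\alpha)_+<d$. This is trivial if $\alpha\ge d/p$. If $p\ge2$ and $d\le4$, the left side is at most $d^2/8<d$.

Finally, $4/d>2\alpha/(2\alpha+d)$ for all $\alpha$ when $d\le4$. For $d\ge5$ it holds when $\alpha<2d/(d-4)$, with equality at the endpoint. Thus $\Delta_n=O(\rho_n)$ in all three cases, and $\Delta_n=o(\rho_n)$ in the cases listed in Theorem 2. ∎

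**Proof of Theorem 3.** (a) In both the regression and the white noise model, the Kullback–Leibler divergence between $f$ and $g$ is $n\|f-g\|_2^2/(2\sigma^2)$. Assouad's lemma, applied to disjoint bumps of width $n^{-1/(2\alpha+d)}$, gives the bound $c\rho_n$ in both (see Tsybakov (2009), Chapter 2).

The second term matters only for $p<2$. A bump of width $1/N$ and height $c_0N^{d/p-\alpha}$ has squared norm $cN^{-2s}$. With probability bounded away from zero, its support contains no design point, and it then produces the same data as $f=0$.

(b) Let $h=n^{-1/2}$, and let $\chi\ne0$ be smooth and supported in $(0,1)$. Put
$$f_0(x)=\begin{cases}c_0h^{\alpha-1/p}\chi((x-\tfrac12)/h),&p\le2,\\ c_0h^\alpha\chi(3x-1)\sin(\pi x/h),&p>2,\end{cases}\qquad f_1=f_0(\cdot+h).$$
By (3), both functions lie in the ball for small $c_0$, and $\|f_0-f_1\|_2\ge ch^s$.

Let $T(x)=x+h\chi_1(x)$, where $\chi_1$ is smooth, vanishes near 0 and 1, and equals one on $[1/4,3/4]$. For large $n$, $T$ is an increasing diffeomorphism of $[0,1]$ and $f_1=f_0\circ T$. The ordered responses under $f_1$ therefore have the law they would have under $f_0$ with design points $T(X_i)$. These points have density $1+O(h)$. So the divergence between the two laws of the ordered responses is at most $Cnh^2=C$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $\mathcal R\ge ch^{2s}$.

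(c) Let $g$ be a one-dimensional periodized scaling function of level $j_0$, and put $g_a(y)=g(y_a)$. The functions $1$ and $g_a$ are unit vectors in the span of the coarse scaling functions. For any such unit vector $h$, a gridded estimator satisfies
$$\langle\hat f,h\rangle=\frac1n\sum_x\bar h(x)Y_{\iota(x)},\qquad\frac1n\sum_x\bar h(x)^2=1 .$$
The functions $c_0g_a$ and $c_0g_a^2$ lie in the ball for small $c_0$. The bias of $\langle\hat f,h\rangle$ is at most $\sqrt{\mathcal R}$. Take first $f=c_0g_a$ with $h=g_a$, and then $f=c_0g_a^2$ with $h=1$. It follows that both
$$E\frac1n\sum_x\bar g_a(x)g_a(X_{\iota(x)})\qquad\text{and}\qquad E\frac1n\sum_xg_a(X_{\iota(x)})^2$$
are within $\sqrt{\mathcal R}/c_0$ of one. Expanding the square,
$$\sum_{a=1}^dE\frac1n\sum_x\big(g_a(X_{\iota(x)})-\bar g_a(x)\big)^2\le3d\sqrt{\mathcal R}/c_0. \tag{13}$$

The function $g$ is $C^1$ and not constant. By Sard's theorem, its range contains a nondegenerate compact interval $V$ free of critical values. The law of $g$ at a uniform point has bounded density on $V$. For large $n$, a fixed positive fraction of the points $x\in G$ have $\bar g_a(x)$ in the middle third of $V$ for every $a$. For such $x$ and small $c_1$,
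$$P\Big(\min_i\max_a|g_a(X_i)-\bar g_a(x)|\le c_1/N\Big)\le n(Cc_1/N)^d\le\tfrac12 .$$
Whatever the map $\iota$, the left side of (13) is therefore at least $cN^{-2}$. Hence $\mathcal R\ge cN^{-4}$.

Now suppose $\alpha<d/p$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]^d$. Put $\mathbf g(y)=\chi(y)(1,y_1,\dots,y_d)$. For $|y|_\infty\le1$ and any $y'$,
$$|\mathbf g(y')-\mathbf g(y)|_\infty\ge\min\big(\tfrac12,\tfrac14|y'-y|_\infty\big). \tag{14}$$
Indeed, if the left side is $t<1/2$, then $\chi(y')\ge1/2$ and $\chi(y')|y'-y|_\infty\le2t$.

Let $y_0$ be the center of the cube, and define
$$\mathbf f(y)=H\mathbf g((y-y_0)/b),\qquad H=c_0b^{\alpha-d/p}.$$
For small $c_0$, all $d+1$ components of $\mathbf f$ lie in the ball. Choose $b$ so that $H/(bN)=A\sqrt{\log n}$, where $A$ is a large constant. Then $b\to0$ and $bN\to\infty$.

At least $cnb^d$ grid points satisfy $|x-y_0|_\infty\le b$. At each of them $\bar{\mathbf f}(x)=\mathbf f(x)$, since $\mathbf f$ is affine nearby. With probability at least $1/2$, no design point is within $1/(4N)$ of $x$ in the maximum norm. On that event, (14) shows that some component $f$ of $\mathbf f$ has
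$$|f(X_{\iota(x)})-\bar f(x)|\ge A\sqrt{\log n}/16 .$$

On the other hand, $\sum_I|W_{Ix}|\le C\sum_{j<J}(2^{jd}/n)^{1/2}\le C$. So the fitted value $\hat y(x)=\sqrt n\langle\hat f,\phi_{Jx}\rangle$ is within $CK_0\sqrt{\log n}$ of $Y_{\iota(x)}$. For large $A$, its conditional bias for $\bar f(x)$, given the design, is therefore at least $\sqrt{\log n}$ in absolute value. By Bessel's inequality,
$$\|\hat f-f\|_2^2\ge\|\hat y-\bar f\|_{n,2}^2 .$$
Summing over these grid points and over the components of $\mathbf f$ gives
$$(d+1)\mathcal R\ge cb^d\log n\ge cn^{-1/(1+d/p-\alpha)}(\log n)^{-d/2}.\qquad∎$$
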